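# Selecting Direct Followers Beyond the Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the problem, posed by Mai and Abed, of choosing $K$ direct followers through which a leader influences a directed network. For an objective of curvature $\sigma$, their greedy ratio tends to $(1-e^{-\sigma})/\sigma$ as $K$ grows. The best ratio known is $1-\sigma/e$, which is optimal for general submodular functions. Both exceed $1-1/e$ by an amount linear in $1-\sigma$. We give a randomized polynomial-time algorithm whose ratio is at least $1-1/e+c_0(1-\sigma)^{1/6}$ for an absolute constant $c_0>0$. The ratio is also at least $1-\sigma\left(\frac{1+\sigma}{2}\right)^{2/(1-\sigma)}$, which exceeds $1-\sigma/e$ for every $\sigma\in(0,1)$. The algorithm rounds a concave relaxation, and the exponent $1/6$ is optimal for that relaxation.

## I. Introduction

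This paper asks how well a leader can choose its direct followers in polynomial time. Mai and Abed [1, Thm. 6] showed that greedy selection secures a fraction
$$R_{\sigma,K}=\frac1\sigma\Big(1-\Big(1-\frac\sigma K\Big)^K\Big)$$
of the optimal cost reduction, where $\sigma$ is the curvature of the objective. We improve this guarantee in the same model and in terms of the same parameter. The contributions are the following.

- *A larger ratio at every curvature.* We obtain $1-\sigma(1-1/m)^m$ with $m=\min\{K,2/(1-\sigma)\}$. This exceeds both $R_{\sigma,K}$ and $1-\sigma/e$ whenever $0<\sigma<1$ and $K\ge3$.
- *A sixth-root margin over $1-1/e$.* We obtain $1-1/e+c_0(1-\sigma)^{1/6}$, without assuming symmetry or acyclicity.
- *Matching examples.* The worst integrality ratio of our relaxation is $1-\sigma/4+O(\sigma^2)$ as $\sigma\to0$ and $1-1/e+\Theta((1-\sigma)^{1/6})$ as $\sigma\to1$.

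The earlier ratios follow from submodularity and curvature alone [2]–[4]. We also use the Markov property of the underlying random walk, in two ways. First, curvature forces the walk to start or stop at each node with some probability, and this limits the length of the walks on which standard rounding does badly. Second, a fractional solution whose total along the walk is nearly constant can be rounded almost without loss.

Section II states the problem and reviews earlier work. Section III introduces the relaxation and proves the first bound. Section IV develops the new rounding method and proves the main theorem. Section V gives the examples.

*Notation and terminology:* For $\mathbf y\ge\mathbf 0$, the *mass* of a set $\mathc A$ is $y(\mathcal A)=\sum_{v\in\mathcal A}y_v$. A *terminating chain* is a finite Markov chain that stops with probability one. Its trajectory is called a *trace*, and the set $\mathcal R$ of nodes visited is its *range*. The mass of a part of a trace is the mass of the set of nodes in that part. We write $\mathbb P,\mathbb E$ for the law of the trace, $\mathbb P_v,\mathbb E_v$ for the chain started at $v$, and
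$$D=y(\mathcal R),\qquad z_v=\mathbb P(v\in\mathcal R),\qquad q_{vu}=\mathbb P_v(u\in\mathcal R).$$
For $v\in\mathcal R$, the sets $\mathcal R_v^-$ and $\mathcal R_v^+$ consist of the nodes visited up to, and from, the first visit to $v$. Both contain $v$. The symbols $\Pr$ and $\mathrm E$ refer to the random choices of an algorithm. The notation $O(\cdot)$ hides absolute constants only.

## II. Problem Formulation and Related Work

### A. Model and Assumptions

Agents in a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with weights $W=[w_{ij}]$ hold trust levels $\alpha_i$ in a leader $T$ and $\beta_i$ in a competitor $Q$. If $T$ links to the set $\mathcal K$, opinions evolve by
$$x_i(t+1)=\frac{[\boldsymbol\alpha_{\mathcal K}]_iT+\beta_iQ+\sum_jw_{ij}x_j(t)}{[\boldsymbol\alpha_{\mathcal K}]_i+\beta_i+\sum_jw_{ij}},$$
where $\boldsymbol\alpha_{\mathcal K}$ equals $\boldsymbol\alpha$ on $\mathcal K$ and vanishes elsewhere. Let $L_\beta=\mathrm{diag}(W\mathbf 1+\boldsymbol\beta)-W$, $\mathcal V_\alpha=\{i:\alpha_i>0\}$ and $n=|\mathcal V_\alpha|$. The unified problem of [1] is
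$$\text{(P)}\qquad J^*=\min_{\mathcal K\subseteq\mathcal V_\alpha,\ |\mathcal K|\le K}J(\mathcal K),\qquad J(\mathcal K)=\mathbf b^{\mathsf T}\big(L_\beta+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K})\big)^{-1}\mathbf c .$$
The choice $\mathbf c=\boldsymbol\beta$ gives the weighted steady-state distance of the opinions from $T$.

**Assumption 1.** The graph is strongly connected, the data are rational, and $1\le K\le n$. The vectors $\mathbf b,\mathbf c,\boldsymbol\beta$ are nonnegative and nonzero. The value $\alpha_i=\infty$ is allowed and understood as a limit.

### B. Gain and Curvature

As in [1], ratios refer to the *gain* $Z(\mathcal K)=1-J(\mathcal K)/J(\varnothing)$, whose optimum is denoted $Z^*$. The curvature is $\sigma=1-\delta$, where
$$\delta=\min_{v\in\mathcal V_\alpha}\frac{Z(\mathcal V_\alpha)-Z(\mathcal V_\alpha\setminus\{v\})}{Z(\{v\})}.$$

*Remark 1 (On the single leader case).* When $\boldsymbol\beta=\mathbf 0$, the gain in [1] is measured from the best singleton $\{v^*\}$. For finite $\alpha_{v^*}$, fixing this node gives an instance of Assumption 1 with $\beta_{v^*}=\alpha_{v^*}$ and budget $K-1$. Our results then hold against the best set containing $v^*$, which is the benchmark this reduction supports. Against the unrestricted optimum, submodularity gives the same ratios multiplied by $1-1/K$.

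### C. Comparison to Previous Work

*1) Influence problems:* Random walks were used to prove submodularity of related objectives in [5], [6]. Later work on competing leaders [7]–[9] includes hardness results and faster algorithms, with guarantees based on the greedy ratio $1-1/e$ of [2].

*2) Bounded curvature:* The ratio $R_{\sigma,K}$ comes from Conforti and Cornuéjols [3]. Sviridenko, Vondrák and Ward [4] achieve $1-\sigma/e$, up to an arbitrarily small loss, for every monotone submodular function. They also show that polynomially many value queries cannot do better. To our knowledge, this is the best earlier ratio for (P) with unbounded $K$. Barman, Fawzi and Fermé [10] beat it for concave coverage functions, with a ratio determined by the concave reward.

*3) Origin of the techniques:* The coverage relaxation and its standard rounding come from [11]–[14]. Lemma 3 uses shared samples in the manner of min-wise hashing [15], and Lemma 6 uses a thinning of Matérn type [16]. We have not found the peeling argument of Lemma 4, or either ratio bound, in the literature.

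## III. Convexification Approach

### A. Coverage Form of the Gain

**Lemma 1** *(Representation).* One can compute a terminating chain on $\mathcal V_\alpha$, whose trace may be empty, such that all $z_v>0$ and
$$Z(\mathcal K)=\mathbb P(\mathcal R\cap\mathcal K\ne\varnothing).\tag{1}$$

*Proof.* The matrix $L_\beta$ is an irreducible nonsingular M-matrix, so $\mathbf r=L_\beta^{-1}\mathbf c$ is positive. Put $d_i=[L_\beta]_{ii}$. Start a walk at $i$ with probability $b_ir_i/J(\varnothing)$. From $i$, it moves to $j\neq i$ with probability $w_{ij}r_j/(d_ir_i)$ and stops with probability $c_i/(d_ir_i)$. Mark each visit to $i$ independently with probability $\alpha_i/(d_i+\alpha_i)$. The marked visits form the required chain.

Indeed, let $p_i$ be $r_i$ times the probability that the walk from $i$ has no mark in $\mathcal K$. Conditioning on the first step gives $(L_\beta+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K}))\mathbf p=\mathbf c$, which proves (1). Strong connectivity gives $z_v>0$. ∎

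**Lemma 2** *(Splitting).* There are numbers $s_v,\tau_v\in[0,1]$ with $s_v\tau_v\ge\delta$ such that every set function $f\ge0$ satisfies
$$\mathbb E\sum_{v\in\mathcal R}\big[\tau_vf(\mathcal R_v^-)+s_vf(\mathcal R_v^+)\big]\le2\,\mathbb Ef(\mathcal R).\tag{2}$$

*Proof.* Let $s_v=\mathbb P(\text{the trace starts at }v)/z_v$ and $\tau_v=\mathbb P_v(\mathcal R=\{v\})$. By (1), $z_vs_v\tau_v=\mathbb P(\mathcal R=\{v\})\ge\delta z_v$.

The events $\{v\in\mathcal R,\ \mathcal R_v^+=\{v\}\}$ are disjoint, and on each of them $\mathcal R=\mathcal R_v^-$. By the strong Markov property, the $\tau$-terms therefore contribute at most $\mathbb Ef(\mathcal R)$. The $s$-terms contribute $\sum_vz_vs_v\mathbb E_vf(\mathcal R)\le\mathbb Ef(\mathcal R)$. ∎

### B. Relaxation and Pivotal Rounding

Let $\Delta=\{\mathbf y\in[0,1]^n:\mathbf 1^{\mathsf T}\mathbf y=K\}$ and consider the concave program
$$\text{(P-Cov)}\qquad U^*=\max_{\mathbf y\in\Delta}U(\mathbf y),\qquad U(\mathbf y)=\mathbb E\min\{1,y(\mathcal R)\}.$$
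By (1), $U^*\ge Z^*$.

*Remark 2 (On computation).* Given the current node and the nodes already seen, the law of the next new node is found from a linear system. Hence $\mathcal R$ can be sampled, in order of first visits, in polynomial time. Reweighting each step by hitting probabilities conditions the sample on meeting any prescribed set.

To solve (P-Cov), replace the expectation by an average over samples conditioned on $\mathcal R\ne\varnothing$, which gives a linear program. We have $\mathbb P(\mathcal R\neq\varnothing)\le nZ^*$. Hoeffding's inequality on a grid therefore shows that $\mathrm{poly}(n,1/\xi)$ samples give $U(\mathbf y)\ge(1-\xi)U^*$ with probability at least $1-\xi$.

Pivotal rounding (Appendix A) turns $\mathbf y\in\Delta$ into a random $K$-set $\mathcal S$ such that, for every nonempty $\mathcal A$,
$$\Pr(\mathcal S\cap\mathcal A=\varnothing)\le\big(1-y(\mathcal A)/k\big)^k\le e^{-y(\mathcal A)},\qquad k=\min\{K,|\mathcal A|\}.\tag{3}$$

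**Theorem 1** *(Explicit ratio).* Let $\varphi(x)=(1-1/x)^x$ and $m=\min\{K,2/\delta\}$. Pivotal rounding satisfies $\mathrm EZ(\mathcal S)\ge(1-\sigma\varphi(m))\,U(\mathbf y)$.

*Proof.* Let $f(\mathcal A)=\min\{1,y(\mathcal A)\}$ if $|\mathcal A|\ge2$, and $f(\mathcal A)=0$ otherwise. Then
$$\mathbb Ef=U(\mathbf y)-\sum_vy_v\mathbb P(\mathcal R=\{v\})\le U(\mathbf y)-\delta\,\mathbb ED\le\sigma U(\mathbf y).$$
Since $1-(1-x/k)^k$ is concave and increasing on $[0,k]$, (3) gives
$$U(\mathbf y)-\mathrm EZ(\mathcal S)\le\mathbb E\big[f(\mathcal R)\,\varphi(\min\{K,|\mathcal R|\})\big].\tag{4}$$

Suppose $\mathcal R=\{v_1,\dots,v_k\}$ in order of first visits, with $k\ge2$. Choose $a_i\in[0,y_{v_i}]$ with sum $f(\mathcal R)$. Then $f(\mathcal R^-_{v_i})\ge a_1+\dots+a_i$ for $i\ge2$, and $f(\mathcal R^+_{v_i})\ge a_i+\dots+a_k$ for $i<k$. These lower bounds add up to $(k+1)f(\mathcal R)-a_1-a_k\ge kf(\mathcal R)$. As $s_v,\tau_v\ge\delta$, (2) yields
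$$\delta\,\mathbb E[\,|\mathcal R|f(\mathcal R)]\le2\,\mathbb Ef.$$

The function $\varphi$ is increasing and concave on $[1,\infty)$, because $0<(\ln\varphi)'\le\frac1{x(x-1)}$ and $(\ln\varphi)''=-\frac1{x(x-1)^2}$. Jensen's inequality under the weight $f$ bounds (4) by $\varphi(m)\,\mathbb Ef$. ∎

Since $\varphi<1/e$, this ratio exceeds $1-\sigma/e$ for $\sigma>0$. Also $R_{\sigma,K}=\int_0^1(1-\sigma t/K)^{K-1}dt$ is convex in $\sigma$, so $R_{\sigma,K}\le1-\sigma\varphi(K)$, strictly if $K\ge3$ and $0<\sigma<1$. For large $K$ the three bounds compare as follows.

| $\sigma$ | Greedy [1] | $1-\sigma/e$ [4] | Theorem 1 |
|---|---|---|---|
| 0.1 | 0.952 | 0.963 | 0.974 |
| 0.5 | 0.787 | 0.816 | 0.842 |
| 0.9 | 0.659 | 0.669 | 0.677 |

## IV. Peeling and Ratio Bounds

The plan is as follows. If pivotal rounding comes within $\varepsilon$ of $1-1/e$, the traces that matter have mass within about $\varepsilon$ of $1$. By Lemma 2, this mass is carried by roughly $k\lesssim\varepsilon/\sqrt\delta$ nodes. We construct a rounding that is almost lossless when $\varepsilon\sqrt k$ is small, and hence when $\varepsilon$ is small compared with $\delta^{1/6}$.

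### A. Rounding a Concentrated Solution

The next two lemmas hold for any terminating chain, with $Z$ defined by (1) and nodes with $z_v=0$ removed. For $v\in\mathcal A$, let $\mu_v(\mathcal A)$ be the probability that $v$ is the first node of $\mathcal A$ on the trace, so that $\sum_v\mu_v(\mathcal A)=Z(\mathcal A)$. Put
$$p_v(\mathcal A)=\mathbb P(\text{the first node of }\mathcal A\text{ on the trace is not in }\mathcal R_v^+\mid v\in\mathcal R).$$

**Lemma 3** *(Entrance rounding).* One can sample in polynomial time a set $\mathcal S\subseteq\mathcal A$ with $\Pr(v\in\mathcal S)=\mu_v(\mathcal A)/z_v$ and
$$\mathrm EZ(\mathcal S)\ge Z(\mathcal A)-2\sum_{v\in\mathcal A}\mu_v(\mathcal A)p_v(\mathcal A).$$

*Proof.* Draw independent traces. For $v\in\mathcal A$, take the earliest trace that visits $v$, and let $\pi(v)$ be its first node in $\mathcal A$. Set $\mathcal S=\{v:\pi(v)=v\}$. Only traces that meet a new node of $\mathcal A$ need to be drawn, so Remark 2 applies. We have $\Pr(\pi(v)=u)=\mu_uq_{uv}/z_v$, which gives the marginals.

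Given $\pi(v)=u$, the node $u$ lies in $\mathcal S$ if no earlier trace visits it. This has probability
$$\frac{z_v}{Z(\{u,v\})}\ge\frac{\mathbb P(u,v\in\mathcal R)}{z_u}\ge\frac{z_vq_{vu}}{z_u}.$$
The first inequality subtracts $\mathbb P(v\in\mathcal R,u\notin\mathcal R)$ from numerator and denominator. Since $\mathcal S\subseteq\mathcal A$,
$$Z(\mathcal S)=\sum_v\mu_v\mathbb P_v(\mathcal R\cap\mathcal S\ne\varnothing)\ge\sum_v\mu_v\big(q_{v\pi(v)}+\mathbf 1_{\pi(v)\in\mathcal S}-1\big).$$
The first term has expectation
$$I=\sum_{u,v}\frac{\mu_u\mu_vq_{uv}q_{vu}}{z_v}=\sum_v\mu_v(1-p_v).$$
The second has expectation at least $\sum_{u,v}\mu_u\mu_vq_{uv}q_{vu}/z_u$, which also equals $I$. Thus $\mathrm EZ(\mathcal S)\ge2I-Z(\mathcal A)$. ∎

**Lemma 4** *(Peeling).* Let $\mathbf y\ge\mathbf 0$, $\eta=\mathbb E|D-1|$ and $0<h\le1$. One can sample in polynomial time a set $\mathcal S$ with $\Pr(v\in\mathcal S)\le y_v$ and
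$$\mathrm EZ(\mathcal S)\ge1-\frac{7\eta}{\sqrt h}-3\,\mathbb E\sum_{v\in\mathcal R}\min\{y_v,h\}.$$

*Proof.* Define $\mathbf y^t$ for $t\in[0,1]$ as follows. Start from $\mathbf y^0=\mathbf y$, let $\mathcal A_t$ be the support of $\mathbf y^t$, and decrease each coordinate $v\in\mathcal A_t$ at rate $\mu_v^t/z_v$, where $\mu_v^t=\mu_v(\mathcal A_t)$. This path is piecewise linear with at most $n$ breakpoints. Put
$$F_t=y^t(\mathcal R)+t-1,\qquad F_{t,v}=y^t(\mathcal R_v^+)+t-1\le F_t .$$
The strong Markov property at the entrance to $\mathcal A_t$ gives, for any function $\psi$,
$$\mathbb E\psi(F_t)=\sum_v\mu_v^t\,\mathbb E[\psi(F_{t,v})\mid v\in\mathcal R]+(1-Z(\mathcal A_t))\,\psi(t-1).\tag{5}$$

For $\omega>0$, take $\psi(x)=\max\{-1,\min\{1,x/\omega\}\}$ and $\Psi(x)=\int_0^x\psi$, so that $0\le\Psi(x)\le|x|$. Between breakpoints,
$$\frac d{dt}\mathbb E\Psi(F_t)=\mathbb E\psi(F_t)-\sum_v\mu_v^t\,\mathbb E[\psi(F_t)\mid v\in\mathcal R].$$
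Substituting (5), we obtain
$$-\frac d{dt}\mathbb E\Psi(F_t)=\sum_v\mu_v^t\,\mathbb E[\psi(F_t)-\psi(F_{t,v})\mid v\in\mathcal R]+(1-Z(\mathcal A_t))\,\psi(1-t).\tag{6}$$
All terms on the right are nonnegative. Hence both $\mathbb E\Psi(F_t)$ and the integral of (6) are at most $\mathbb E\Psi(F_0)\le\eta$. Letting $\omega\to0$ gives
$$\mathbb E|F_t|\le\eta,\qquad\int_0^1Z(\mathcal A_t)\,dt\ge1-\eta.\tag{7}$$

Let $\mathcal B_t=\{v:y_v^t>h\}$ and $\ell_t=\sum_{v\in\mathcal A_t\setminus\mathcal B_t}\mu_v^t$. A coordinate loses at most $\min\{y_v,h\}$ while outside $\mathcal B_t$, so
$$\int_0^1\ell_t\,dt\le\sum_vz_v\min\{y_v,h\}.\tag{8}$$

Now take $\omega=2\sqrt h$. On the event defining $p_v(\mathcal B_t)$ we have $F_t\ge F_{t,v}+h$. Then either $|F_{t,v}|>\sqrt h$ or $\psi(F_t)-\psi(F_{t,v})\ge\sqrt h/2$. We bound the first case by (5), (7) and Markov's inequality, and the second by (6). This gives
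$$\int_0^1\sum_{v\in\mathcal B_t}\mu_v^t\,p_v(\mathcal B_t)\,dt\le\frac{3\eta}{\sqrt h}.\tag{9}$$

Choose $t$ uniformly, apply Lemma 3 to $\mathcal B_t$, and retain each chosen $v$ with probability $\mu_v^t/\mu_v(\mathcal B_t)\le1$. Then $\Pr(v\in\mathcal S)\le\int_0^1\mu_v^t/z_v\,dt\le y_v$. Set
$$\kappa_t=\sum_{v\in\mathcal B_t}\big(\mu_v(\mathcal B_t)-\mu_v^t\big)=Z(\mathcal B_t)-Z(\mathcal A_t)+\ell_t\le\ell_t.$$
Dropping $v$ costs at most $z_v$, so the retention step costs at most $\kappa_t$ in expectation. Replacing $\mu_v(\mathcal B_t)$ by $\mu_v^t$ in Lemma 3 costs at most $2\kappa_t$. Therefore
$$\mathrm E[Z(\mathcal S)\mid t]\ge Z(\mathcal A_t)-3\ell_t-2\sum_{v\in\mathcal B_t}\mu_v^tp_v(\mathcal B_t).$$
Integrating and using (7)–(9) completes the proof. ∎

### B. Reduction to the Concentrated Case

Lemma 4 cannot be applied directly, since many traces may have mass near zero and a few may have very large mass. The next three lemmas, proved in Appendices B–D, remove these obstacles.

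Suppose $K\ge2$ and $\delta>0$, and fix $\mathbf y\in\Delta$ with $U(\mathbf y)\ge U^*/2$. Divide $\mathbb P$ and $Z$ by $U(\mathbf y)$. Then $\mathbb P$ is a finite measure, $U(\mathbf y)=1$ and $Z^*\le2$, while the laws $\mathbb P_v$ are unchanged. Let $\gamma$ be a sufficiently small absolute constant, on which the constants in $O(\cdot)$ do not depend. Put
$$\varepsilon=\gamma^{12}\delta^{1/6},\qquad g(x)=\min\{x,|x-1|,1\}.$$
Lemmas 5 and 7 classify nodes using probabilities estimated to constant accuracy. Polynomially many samples make all estimates correct except with exponentially small probability.

**Lemma 5** *(Trimming).* If $\mathbb Eg(D)\le\varepsilon$, one can set some coordinates of $\mathbf y$ to zero so that afterwards
$$\max_v\mathbb E_vD\le4,\qquad\mathbb E[D|D-1|]=O(\varepsilon),\qquad\mathbb ED=1+O(\varepsilon).\tag{10}$$

For the trimmed vector, define $\Omega=\mathbb E\sum_{u,v\in\mathcal R}y_uy_vq_{vu}$.

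**Lemma 6** *(Thinning).* If (10) holds and $\Omega\ge\gamma^3$, one can sample in polynomial time a $K$-set whose gain is at least $1-1/e+\gamma^{11}/(8e)$ with probability at least $\gamma^{11}/16$.

**Lemma 7** *(Restriction).* If (10) holds and $\Omega<\gamma^3$, one can compute in polynomial time a terminating chain, with range $\mathcal R'$, expectation $\mathbb E'$ and gain $Z'$, such that

- (i) $Z(\mathcal S)\ge(1-O(\gamma))Z'(\mathcal S)$ for all $\mathcal S$;
- (ii) $\mathbb E'|y(\mathcal R')-1|=O(\varepsilon/\gamma)$;
- (iii) $\mathbb E'\sum_{v\in\mathcal R'}\min\{y_v,h\}=O\big(\gamma+h\varepsilon/(\gamma\sqrt\delta)\big)$ for all $h>0$.

### C. Algorithm and Ratio Bound

> **Algorithm 1:** *Relax and Peel*
> 1. Solve (P-Cov) approximately to obtain $\mathbf y$.
> 2. Draw candidate sets by pivotal rounding. If $K=1$ or $\delta=0$, go to step 6.
> 3. Trim $\mathbf y$ as in Lemma 5, and draw candidates as in Lemma 6.
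> 4. Form the chain of Lemma 7, if it is defined. Draw sets from it by Lemma 4, with $h$ within a factor $2$ of $\varepsilon^2/\gamma^4$.
> 5. Turn each such set into a candidate by deleting nodes of least marginal gain until at most $K$ remain.
> 6. Return the candidate of least cost $J$.

**Theorem 2** *(Main ratio bound).* There is an absolute constant $c_0>0$ with the following property. Under Assumption 1, for any $\xi\in(0,1/2)$, Algorithm 1 runs in time polynomial in the input size and $1/\xi$. With probability at least $1-\xi$, its output satisfies $Z(\mathcal K)\ge(\rho_{\sigma,K}-\xi)U^*$, and hence
$$J(\varnothing)-J(\mathcal K)\ge(\rho_{\sigma,K}-\xi)\big(J(\varnothing)-J^*\big),$$
where
$$\rho_{\sigma,K}=\max\Big\{1-\sigma\varphi\big(\min\{K,\tfrac2{1-\sigma}\}\big),\ \ 1-\frac1e+c_0(1-\sigma)^{1/6}\Big\}.$$

*Proof.* By Remark 2, it suffices to prove the ratios against $U(\mathbf y)$. Every candidate can be evaluated exactly and has gain at most $Z^*$. Polynomially many draws therefore amplify a bound that holds in expectation, or with constant probability.

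Theorem 1 gives the first ratio. It also gives the second if $K=1$ or $\delta=0$. Otherwise we normalize as in Section IV-B. For $x\ge0$,
$$1-e^{-x}-(1-1/e)\min\{1,x\}\ge g(x)/7.$$
Indeed, the left side is concave on $[0,1]$ and concave and increasing on $[1,\infty)$, so it suffices to check $x=0,\frac12,1,2$. If $\mathbb Eg(D)>\varepsilon$, then (3) shows that step 2 has expected gain at least $1-1/e+\varepsilon/7$.

If $\mathbb Eg(D)\le\varepsilon$, Lemma 5 gives (10). The case $\Omega\ge\gamma^3$ is then settled by Lemma 6.

In the remaining case, Lemmas 4 and 7 give a set with $\mathrm E|\mathcal S|\le K$ and
$$\mathrm E[1-Z'(\mathcal S)]=O\Big(\frac{\varepsilon}{\gamma\sqrt h}+\gamma+\frac{h\varepsilon}{\gamma\sqrt\delta}\Big)=O\Big(\gamma+\frac{\varepsilon^3}{\gamma^5\sqrt\delta}\Big)=O(\gamma).$$
This is at most $0.01$ for small $\gamma$. By Markov's inequality, with probability at least $0.1$ we have both $|\mathcal S|\le5K/4$ and $Z'(\mathcal S)\ge0.9$. The marginal gains of the members of a set sum to at most its gain, so step 5 preserves at least $4/5$ of $Z(\mathcal S)$. The resulting gain is at least $0.72(1-O(\gamma))\ge0.7$.

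Thus $c_0=\gamma^{12}/7$ works in all cases. ∎

*Remark 3 (On the constant).* This proof gives a very small $c_0$, which we have not optimized. The sixth-root bound describes the behavior as $\sigma\to1$. At moderate curvature, Theorem 1 is the stronger bound.

## V. Tight Examples

Let $\Gamma(\sigma)$ be the infimum of $Z^*/U^*$ over instances of curvature at most $\sigma$.

**Theorem 3** *(Integrality ratio).* We have $\Gamma(\sigma)=1-\sigma/4+O(\sigma^2)$ as $\sigma\to0$, and $\Gamma(\sigma)=1-1/e+\Theta((1-\sigma)^{1/6})$ as $\sigma\to1$.

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds we describe irreducible terminating walks. Each defines an instance in which $W$ is the transition matrix, $\mathbf c=\boldsymbol\beta$ lists the stopping probabilities, and $\mathbf b$ is the initial law. Selectable nodes have $\alpha_i=\infty$, and the others have $\alpha_i=0$.

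*Small curvature.* Take $n=2K$ selectable nodes and a uniform start. After each visit the walk jumps to a uniform node with probability $\theta$, and otherwise stops. Then $\delta\ge(1-\theta)^2$ and $Z^*=1/(2-\theta)$, while $U(\mathbf 1/2)\to(1+\theta)/2$ as $n\to\infty$. Letting $\theta$ approach $1-\sqrt{1-\sigma}$ from below gives the first claim.

*Large curvature.* Let $k\ge4$ be a perfect square, $\kappa=k^{-3/2}$ and $K=k^3$. Take unselectable hubs $1,\dots,k$, each with its own group of $K$ selectable nodes.

- The walk starts at each selectable node with probability $\kappa/K$, and otherwise at hub $1$.
- From a hub, it moves with probability $1/2$ to a uniform node of that hub's group. Otherwise it advances to the next hub.
- Advancing from hub $k$ means moving to hub $1$ with probability $\kappa$, and otherwise stopping.
- At a selectable node, it stops with probability $\kappa$, and otherwise moves to that node's hub.

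Every selectable $v$ has $z_v\le2/K$ and $\mathbb P(\mathcal R=\{v\})\ge\kappa^2/K$. Hence $\delta\ge1/(2k^3)$.

This walk can be coupled with the walk for $\kappa=0$ so that they differ with probability $O(k\kappa)=O(k^{-1/2})$. In the latter walk, the numbers $G_i$ of visits to the groups are independent and geometric on $\{0,1,\dots\}$, with mean $1$ and variance $2$. Some selectable node repeats with probability $O(k^2/K)$. Therefore
$$U(\mathbf 1/k)\ge1-\mathbb E\Big|\frac1k\sum_iG_i-1\Big|-O(k^{-1/2})=1-O(k^{-1/2}).$$
A $K$-set occupies fractions $x_i$ of the groups with $\sum_ix_i=1$. The walk for $\kappa=0$ avoids it with probability $\prod_i(1+x_i)^{-1}\ge1/e$. Thus $Z^*/U^*\le1-1/e+O(k^{-1/2})$. Take the largest square $k$ with $2k^3\le1/(1-\sigma)$. ∎

Theorem 3 limits every guarantee measured against (P-Cov). It is not a hardness result, and we do not know whether another method achieves an exponent below $1/6$.

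## Appendix

### A. Known Rounding Result

For $\mathbf y\in\Delta$, pivotal sampling [12], [13] draws in polynomial time a $K$-set $\mathcal S$ with $\Pr(v\in\mathcal S)=y_v$. Its law is strongly Rayleigh [14]: the polynomial $\mathrm E\prod_{v\in\mathcal S}x_v$ has no zero with all $x_v$ in the open upper half-plane. It follows that $\mathrm Ex^{|\mathcal S\cap\mathcal A|}$ has only real roots. Hence $|\mathcal S\cap\mathcal A|$ is distributed as a sum of $k=\min\{K,|\mathcal A|\}$ independent Bernoulli variables with total mean $y(\mathcal A)$. The arithmetic–geometric mean inequality gives (3).

### B. Proof of Lemma 5

Set $y_v=0$ on a set that contains every $v$ with $\mathbb P_v(D>2)\ge1/2$ and no $v$ with $\mathbb P_v(D>2)<1/4$. By the strong Markov property, traces meeting this set have measure at most $4\mathbb P(D>2)\le4\varepsilon$. Other traces keep their mass. For the new vector, therefore,
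$$\mathbb Eg(D)\le5\varepsilon,\qquad1-4\varepsilon\le\mathbb E\min\{1,D\}\le1.$$

The maximum $M=\max_v\mathbb E_vD$ is attained on the support of $\mathbf y$. Restarting the chain when its mass first exceeds $2$ gives $M\le2+M/2$, so $M\le4$. Hence
$$\mathbb E_vD^2\le2\,\mathbb E_v\sum_{u\in\mathcal R}y_uy(\mathcal R_u^+)\le32.$$
The same restart gives $\mathbb E(D-2)_+^2\le32\,\mathbb P(D>2)=O(\varepsilon)$. Now (10) follows from
$$0\le x-\min\{1,x\}\le x|x-1|\le8g(x)+2(x-2)_+^2 .\qquad∎$$

### C. Proof of Lemma 6

Let $\lambda=\gamma^4$. Form $\mathcal S_0$ by including each $v$ independently with probability $2\lambda y_v$. By (10),
$$k_v:=\prod_{u\ne v}(1-2\lambda y_uq_{vu})\ge1-8\lambda\ge1/2.$$
Retain each $v\in\mathcal S_0$ independently with probability $(2k_v)^{-1}\prod_{u\in\mathcal S_0\setminus\{v\}}(1-q_{vu})$. The resulting set satisfies, for $u\ne v$,
$$\Pr(v\in\mathcal S)=\lambda y_v,\qquad\Pr(u,v\in\mathcal S)\le\frac{\lambda^2y_uy_v(1-q_{vu})}{(1-8\lambda)^2}.$$
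Bonferroni's inequality and (10) give
$$\mathrm EZ(\mathcal S)\ge\lambda\,\mathbb ED-\frac{\lambda^2(\mathbb ED^2-\Omega)}{2(1-8\lambda)^2}\ge\lambda-\frac{\lambda^2}2+\frac{\lambda^2\gamma^3}2-O(\lambda^3+\varepsilon).$$
Replace $\mathcal S$ by $\varnothing$ if $|\mathcal S|>K$. Since $K\ge2$, the expected loss is at most $\sum_v2\lambda y_vz_v(2\lambda K)^K/K!=O(\lambda^3)$.

Put $X=Z(\mathcal S)-1+e^{-|\mathcal S|/K}$. As $\mathrm E|\mathcal S|\le\lambda K$, Jensen's inequality gives $\mathrm EX\ge\gamma^{11}/2-O(\gamma^{12})\ge\gamma^{11}/4$. Since $X\le2$, we have $X\ge\gamma^{11}/8$ with probability at least $\gamma^{11}/16$.

Complete $\mathcal S$ greedily to $K$ nodes. For the untrimmed $\mathbf y$ and any $\mathcal A$,
$$1=U(\mathbf y)\le Z(\mathcal A)+\sum_vy_v\big(Z(\mathcal A\cup\{v\})-Z(\mathcal A)\big).$$
So each greedy step multiplies $(1-Z)_+$ by at most $1-1/K$. When $X\ge0$, the final value of $1-Z$ is at most
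$$e^{-1+|\mathcal S|/K}\big(e^{-|\mathcal S|/K}-X\big)_+\le(1-X)_+/e.\qquad∎$$

### D. Proof of Lemma 7

*Step 1: Returns are rare.* Call a trace *looping* if, for some time $t$, the nodes visited both at a time $\le t$ and at a time $\ge t$ have mass at least $\gamma$. If $u,v$ are two such nodes and $u$ is first visited no later than $v$, then $u\in\mathcal R_v^-\cap\mathcal R_v^+$. A looping trace therefore has
$$\sum_{v\in\mathcal R}y_v\,y(\mathcal R_v^-\cap\mathcal R_v^+)\ge\gamma^2/2.$$
By the strong Markov property, this sum has expectation at most $\Omega$. Thus
$$\mathbb P(\text{looping})\le2\gamma.\tag{11}$$

*Step 2: The new chain.* Choose a set $\mathcal X$ that contains every $v$ with $\mathbb P_v(D\le3/4)\le\gamma$ and no $v$ with $\mathbb P_v(D\le3/4)>2\gamma$. Label each node *low*, *middle* or *high*, so that the corresponding event
$$D<1/4,\qquad1/4\le D\le3/4,\qquad D>3/4$$
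has $\mathbb P_v$-probability at least $1/4$. Estimates suffice for this, since one of the three events has probability at least $1/3$. All nodes of $\mathcal X$ are high.

Let $\mathcal H$ be the event that the trace visits $\mathcal X$. On $\mathcal H$, call the part from the first such visit onward the *tail*, and denote its range by $\mathcal R'$. *Keep* a trace in $\mathcal H$ if no high node of its tail is immediately followed by a low node or by termination.

This condition only forbids certain transitions and stops. The tail conditioned on being kept is therefore a terminating chain, obtained by reweighting transitions with the probabilities of being kept. These probabilities solve a linear system.

*Step 3: Little mass precedes the tail.* Let $B$ be the mass visited before $\mathcal X$, with $B=D$ outside $\mathcal H$. Let $0<x\le1/8$. If $B\ge x$, the mass first reaches $x$ at a node outside $\mathcal X$. From there, the trace ends with $x\le D\le7/8$ with probability at least $\gamma$. Integrating over $x$ and using (10),
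$$\mathbb E\min\{B,1/8\}\le\gamma^{-1}\mathbb E[D;\,D\le7/8]=O(\varepsilon/\gamma).$$
Since $B\le16\min\{B,1/8\}+(D-2)_+$, we obtain
$$\mathbb EB=O(\varepsilon/\gamma).\tag{12}$$

*Step 4: Proof of (i).* The bound $|\mathbf 1_{D>3/4}-D|\le4D|D-1|$ gives $\mathbb P(D>3/4)=1+O(\varepsilon)$. Moreover,
$$(1-2\gamma)\mathbb P(\mathcal H)\le\mathbb P(D>3/4)\le\mathbb P(\mathcal H)+\mathbb P(B>3/4),$$
so $\mathbb P(\mathcal H)=1+O(\gamma)$. A trace in $\mathcal H$ that is not kept falls into one of two cases. In each case we apply the strong Markov property at the first time the stated event occurs.

- The tail ends, or reaches a low node, having previously collected mass at most $1/2$. It then has $y(\mathcal R')\le3/4$ with probability at least $1/4$. By the choice of $\mathcal X$, this case has measure at most $8\gamma\,\mathbb P(\mathcal H)$.
- The trace is at a high node and has collected mass above $1/2$. With probability at least $1/4$, the part from there on has mass above $3/4$. The trace is then looping or has $D>5/4-\gamma$. By (10) and (11), this case has measure $O(\gamma)$.

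Hence $\mathbb P(\text{kept})=1+O(\gamma)$. As $\mathcal R'\subseteq\mathcal R$, (i) follows.

*Step 5: Proof of (ii).* A kept tail starts at a high node, so it must visit a middle node. If also $D\le1/8$, the trace reaches a middle node having collected at most $1/8$. From the first such moment, any trace ends with $1/4\le D\le7/8$ with probability at least $1/4$. Thus
$$\mathbb P(\text{kept},\,D\le1/8)\le4\,\mathbb P(1/4\le D\le7/8)=O(\varepsilon).$$
Together with (10), this gives
$$\mathbb E[\,|D-1|;\ \text{kept}\,]=O(\varepsilon).\tag{13}$$
Since $0\le D-y(\mathcal R')\le B$, (ii) follows from (12).

*Step 6: Proof of (iii).* Let $f(\mathcal A)$ be the indicator of $\gamma\le y(\mathcal A)\le1-\gamma$. By (10), $\mathbb Ef(\mathcal R)=O(\varepsilon/\gamma)$. Call $v\in\mathcal R$ *central* if $f(\mathcal R_v^-)=f(\mathcal R_v^+)=1$, and let $C$ count the central nodes. Since $s_v+\tau_v\ge2\sqrt\delta$, Lemma 2 gives
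$$\mathbb EC=O\big(\varepsilon/(\gamma\sqrt\delta)\big).$$

Consider a nonlooping trace with $|D-1|\le\gamma$. Each of its nodes satisfies $y_v<\gamma$ and
$$1-\gamma\le y(\mathcal R_v^-)+y(\mathcal R_v^+)\le1+2\gamma.$$
So $v$ is central whenever $3\gamma\le y(\mathcal R_v^-)\le1-2\gamma$. The other nodes have total mass at most $7\gamma$. On such a trace,
$$\sum_{v\in\mathcal R}\min\{y_v,h\}\le7\gamma+hC.$$
On the remaining kept traces this sum is at most $1+|D-1|$, and by (11) and (13) they contribute $O(\gamma)$. Dividing by $\mathbb P(\text{kept})$ proves (iii). ∎
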